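# UNIVERSAL CONSISTENCY OF RECURSIVE LOCAL POLYNOMIAL FITTING: SHARP THRESHOLDS IN THE WEIGHTS, THE DIMENSION AND THE MIXING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recursive local polynomial estimator on $R^d$ that gives the $t$-th observation the weight $h_t^{-\rho}K((X_t-x)/h_t)$. The kernel is Lipschitz and compactly supported, and $h_t\asymp t^{-\nu}$ with $0<\nu<1/d$. For independent data, $0\le\rho\le2$ and $EY^2<\infty$, the estimator converges almost surely at almost every point. This holds for every degree and every design distribution, without trimming or ridging. If the degree is positive, $d\ge3$ and $\rho>2$, it can diverge almost everywhere on bounded noise-free data. Thus, for positive degree, the usual normalization $\rho=d$ is universally consistent exactly when $d\le2$. For strongly mixing data, positive degree, $d\ge3$, $\rho<2$ and $\nu\le1/(d+2)$, universal consistency holds above the polynomial mixing exponent $1/(\nu(2-\rho))-1$ and fails below it.

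*Key words and phrases:* Recursive nonparametric estimation, local polynomial fitting, universal pointwise consistency, strongly mixing processes, square function.

## 1. Introduction

A basic attraction of nonparametric regression is that some of its methods work whatever the distribution of the data. This theory began with Stone (1977) and is presented in the monograph of Györfi *et al.* (2002).

Let $\{X_t,Y_t\}$ be a strictly stationary process in $R^d\times R$, let $\mu$ be the law of $X_1$, and let $m(x)=E(Y_1\mid X_1=x)$. We call an estimator $\hat m_n$ *consistent* if $\hat m_n(x)\to m(x)$ almost surely for $\mu$-almost every $x$. We call it *universally consistent*, for a given type of dependence, if this happens whenever $EY_1^2<\infty$.

For local averages, distribution-free pointwise results are classical. See Devroye (1981) and Greblicki *et al.* (1984), and, for recursive versions, Krzyżak and Pawlak (1984), Greblicki and Pawlak (1987) and Walk (2001). Local polynomial fitting is often preferred because it adapts to the design (Fan (1992)). However, its weights have both signs, and its design matrix can be arbitrarily ill conditioned (Seifert and Gasser (1996)). Its usual theory therefore assumes a design density, or a density on a manifold (Bickel and Li (2007)). The universal results of Stone (1977) and Kohler (2002) concern integrated errors, and they modify the fit by trimming the weights or bounding the coefficients.

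Vilar-Fernández and Vilar-Fernández (1998) made local polynomial fitting recursive by letting each observation keep the bandwidth it had on arrival. In $d$ dimensions, one minimizes

$$\Psi_n(P)=\sum_{t=1}^nk_t(X_t)\,(Y_t-P(X_t))^2,\qquad k_t(y)=h_t^{-\rho}K\Big(\frac{y-x}{h_t}\Big),\tag{1.1}$$

over polynomials of degree at most $p$, and evaluates the minimizer at $x$. Their estimator has $d=\rho=1$. The usual multivariate normalization is $\rho=d$, and $\rho=0$ gives the weights of Devroye and Wagner (1980). Assuming smoothness and bounds on joint densities, they proved asymptotic normality and found that strong mixing has no first order effect. Later studies, such as Gu and Lafferty (2012) and Kong and Xia (2019), also treat regular designs.

Here we ask when the method works with no assumption on the design or on the smoothness of $m$. For Lipschitz kernels and bandwidths of polynomial order, the unmodified estimator is universally consistent for independent data when $0\le\rho\le2$. This range is exact when $d\ge3$ and $p\ge1$. For such $d$ and $p$, and the customary bandwidths, there is also a critical mixing exponent. I know of no published distribution-free consistency theorem for (1.1) with $p\ge1$.

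The thresholds have a simple source. The recursion never discards its first observations, and these act as a ridge penalty of order one. A new observation adds at most a multiple of $h_t^{2-\rho}$ to the information on the slopes. The question is whether one observation, or one cluster of dependent observations, can outweigh the accidental ridge.

Section 2 describes the algorithm and Section 3 states the results. Section 4 presents the model that causes divergence. The proofs are in the Appendix.

## 2. Recursive algorithm

Let $\phi(y)\in R^D$ list the monomials of degree at most $p$. We identify a polynomial with its coefficient vector, so that $P(y)=P^\top\phi(y)$, and write $\mathbf 1$ for the constant polynomial. Euclidean and Hilbert–Schmidt norms are denoted by $|\cdot|$. Symmetric matrices are compared as quadratic forms, and $A[P]=P^\top AP$.

Starting from $S_0=0$ and $T_0=0$, compute

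$$S_n=S_{n-1}+k_n(X_n)\phi(X_n)\phi(X_n)^\top,\qquad T_n=T_{n-1}+k_n(X_n)Y_n\phi(X_n).\tag{2.1}$$

The estimator is

$$\hat m_n(x)=\hat P_n(x),\qquad \hat P_n=S_n^{+}T_n,\tag{2.2}$$

where $S_n^+$ is the Moore–Penrose inverse. For some designs $S_n$ stays singular. Theorem 1 shows that the choice of minimizer is then eventually immaterial.

We shall use the notation

$$\gamma=\rho+1/\nu,\qquad W_n=n^{1+\nu\rho}=n^{\nu\gamma}.$$

## 3. Asymptotic analysis

The following assumptions are in force throughout.

**(A.1)** $K$ is nonnegative and Lipschitz, vanishes outside the unit ball, and $K(0)>0$.

**(A.2)** The bandwidths are deterministic and $h_t\asymp t^{-\nu}$, with $0<\nu<1/d$. The exponent $\rho$ is nonnegative.

They imply $\gamma>d$. Both concern only choices made by the statistician. The Epanechnikov and quartic kernels are allowed. The strong mixing coefficients of $\{X_t,Y_t\}$ are denoted by $\alpha(k)$.

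**THEOREM 1.** *Let $d\ge1$, $p\ge0$ and $EY_1^2<\infty$. Suppose that either*

(i) *the observations are independent and $\rho\le2$, or*

(ii) *$\alpha(k)=O(k^{-a})$, where $a>1$ and $(a+1)\min\{\nu(2-\rho),\,1-\nu d\}>1$.*

*Then, for $\mu$-almost every $x$, almost surely, all minimizers of (1.1) agree at $x$ for large $n$, and $\hat m_n(x)\to m(x)$.*

For the original estimator, with $d=\rho=1$ and $\nu=1/5$, condition (ii) reads $a>4$, whatever the degree.

**THEOREM 2.** *Let $d\ge3$ and $p\ge1$. In each of the following cases there is a bounded stationary process with $Y_t=m(X_t)$ and $m$ continuous, such that for $\mu$-almost every $x$, $\hat m_n(x)\to+\infty$ almost surely along a nonrandom subsequence depending on $x$.*

(a) *If $\rho>2$, the observations can be taken independent.*

(b) *If $\rho\le2$, $a>0$ and $(a+1)\nu(2-\rho)<1$, they can be taken with $\alpha(k)\le k^{-a}$.*

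In these examples even convergence in probability fails at almost every point.

**COROLLARY 1.** *Let $p\ge1$.*

1. *For independent data and $d\ge3$, the estimator is universally consistent if and only if $\rho\le2$.*
2. *For independent data and $\rho=d$, it is universally consistent if and only if $d\le2$.*
3. *Let $d\ge3$, $\rho<2$ and $\nu\le1/(d+2)$, and put $a^*=1/(\nu(2-\rho))-1$. It is universally consistent under $\alpha(k)=O(k^{-a})$ if $a>a^*$, and it is not if $a<a^*$.*

For the third statement, note that $\nu\le1/(d+2)$ gives $\nu(2-\rho)\le1-\nu d$ and $a^*>1$. For example, with $\rho=0$ and $\nu=1/(d+4)$, the critical exponent is $a^*=(d+2)/2$.

The results leave open the case $a=a^*$ and the necessity of the restriction involving $1-\nu d$. They also do not say whether (i) and (ii) can be relaxed when $d\le2$.

The accidental ridge preserves the bias reduction of polynomial fitting.

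**THEOREM 3.** *Under the hypotheses of Theorem 1, put $\lambda_0=0$ in case (i) and $\lambda_0=1/(a+1)$ in case (ii). For $\mu$-almost every $x$ the following holds. Suppose that, for $y$ near $x$, $E(Y_1^2\mid X_1=y)$ is bounded and $|m(y)-P(y)|\le C|y-x|^\beta$, where $P$ has degree at most $p$ and $0<2\beta\le\gamma-d$. Then, for every $\varepsilon>0$, almost surely,*

$$\hat m_n(x)-m(x)=O\Big(n^\varepsilon\Big[h_n^\beta+\big(n^{1-\lambda_0}\mu\{y:|y-x|\le h_n\}\big)^{-1/2}\Big]\Big).$$

At almost every $x$, the probability in this bound is at least a constant multiple of $h_n^d$ (Devroye (1981)). For independent data and $\nu=1/(2\beta+d)$, the rate $n^{-\beta/(2\beta+d)+\varepsilon}$ is therefore attained under every design.

Finally, the second moment in Theorem 1 cannot be replaced by a lower one.

**THEOREM 4.** *Let $d=p=\rho=1$. There is an independent stationary sequence with $E|Y_1|^q<\infty$ for all $0<q<2$, such that $\limsup_n|\hat m_n(x)|=\infty$ almost surely for $\mu$-almost every $x$.*

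## 4. A divergent model

The process in Theorem 2 is a sum of small independent layers. A layer has parameters $\varepsilon,\theta\in(0,1/4)$ and $L,\omega\ge1$, and positive integers $J,R,n,M$. For $1\le j\le J$ put

$$n_j=R^jn,\quad s_j=\delta n_j^{-\nu},\quad g_j=(LJ)^{-j},\quad \Lambda_j=\theta^{-1}(n_j/M)^{1/2},\quad \sigma=(\omega/W_n)^{1/2}.$$

Here $\delta>0$ is fixed so that $K(u/h_t)\ge K(0)/2$ whenever $|u|\le2\delta t^{-\nu}$. Let $e_1,e_2,e_3$ be the first three coordinate vectors. The layer takes the values in Table 1.

*Table 1. Values of one layer, with $1\le j\le J$.*

| Points | Location | Response | Ordinary probability |
|---|---|---|---|
| Sources | $\pm\sigma e_2$ | $\pm\varepsilon$ | $\varepsilon$ each |
| Anchors of level $j$ | $(i/p)s_je_1$, $0\le i\le p$ | $0$ | $\varepsilon/(J(p+1))$ each |
| Target $x_j$ | $\theta s_je_1+\sigma g_je_3$ | $0$ | $(1-3\varepsilon)/J$ |
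| Pin $z_j$ | $\theta s_je_1+\Lambda_j\sigma(g_je_3-Le_2)$ | $0$ | $0$ |

Independently at each integer time, place a mark $j$ with probability $R^{1/2}/n_j$, and no mark with the remaining probability. If $(t-M,t]$ contains a mark and the latest one is $j$, the layer equals $(z_j,0)$ at time $t$. Otherwise it is an independent draw from the ordinary probabilities. For $M=1$ this is an independent sequence.

The sources create a small slope in direction $e_2$. At time $n_j$, the pin $z_j$ turns this slope into a large fitted value at $x_j$. By then earlier pins have left the window, and later pins have not been observed. The same two sources can thus spoil the fit at all $J$ targets in turn. The conditions of Theorem 2 allow the pin to lie inside the window.

## 5. Appendix: proofs

Positive constants $c,C$ may change from line to line.

### 5.1 Preliminary estimates

For Theorems 1 and 3 it suffices to consider $x$ in a fixed ball $B$. We replace $\mu$ by its restriction to a larger ball that contains all the corresponding windows. Points below belong to this larger ball. For $j\ge0$ define

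$$I_j=\{n:2^{j-1}<n\le2^j\},\qquad r_j=2^{-\nu j},\qquad \psi_j(u)=(1+|u|/r_j)^{-\gamma}.$$

Note that $r_j^{\gamma-\rho}=2^{-j}$, and that $W_n\asymp r_j^{-\gamma}$ on $I_j$. Put

$$\kappa_{n,x}=W_n^{-1}\sum_{t\le n}k_t,\qquad A_{n,x}[P]=\int P^2\kappa_{n,x}\,d\mu+W_n^{-1}|P|^2,$$

$$G_{j,x}[P]=\int P(y)^2\psi_j(y-x)\,d\mu(y)+r_j^\gamma|P|^2,\qquad \ell_j(x)=\sup_{P\ne0}\frac{P(x)^2}{G_{j,x}[P]}.$$

Fix $0<\eta<\min(1,\gamma-d)$.

**LEMMA 1.** *Uniformly in $x$, $j$ and $n\in I_j$, we have $A_{n,x}\asymp G_{j,x}$, $\kappa_{n,x}(y)\le C\psi_j(y-x)$, and*

$$|\kappa_{n,x}(y)-\kappa_{n,x}(z)|\le C\min(1,|y-z|/r_j)\,[\psi_j(y-x)+\psi_j(z-x)].\tag{5.1}$$

*Moreover $\int\ell_j\,d\mu\le Cr_j^{-d}$, and for fixed $\gamma'>d$ and all $r\ge r_j$,*

$$\sup_y\int(1+|x-y|/r)^{-\gamma'}\ell_j(x)\,d\mu(x)\le C(r/r_j)^d.\tag{5.2}$$

PROOF. By (A.2),

$$\sum_{t\le n}h_t^{-\rho}1\{|u|\le h_t\}\le C\min(n,|u|^{-1/\nu})^{\nu\gamma}\le CW_n\psi_j(u).$$

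This bounds $\kappa_{n,x}$. It also gives (5.1), because $K$ is Lipschitz and $h_t\ge cr_j$ for $t\le n$.

If $|y-x|$ is below a small fixed constant, summing over $t\le\min(n,c|y-x|^{-1/\nu})$ gives $\kappa_{n,x}(y)\ge c\psi_j(y-x)$. For the other $y$ we have $P(y)^2\psi_j(y-x)\le Cr_j^\gamma|P|^2$. Hence $A_{n,x}\asymp G_{j,x}$.

Let $Q$ be a cube of side $r_j$, and let $\{P_i\}$ be an orthonormal basis of the polynomials in $L_2(Q,\mu)$. For $x\in Q$ we have $G_{j,x}[P]\ge c\int_QP^2d\mu$. Thus $\ell_j\le C\sum_iP_i^2$ almost everywhere on $Q$, and $\int_Q\ell_j\,d\mu\le CD$. Summation over cubes proves the remaining claims. □

**LEMMA 2.** *Let $j<l$. Choose measurably $n(x)\in I_j$ and polynomials $q_x,q'_z$ with $G_{j,x}[q_x]\le C\ell_j(x)$ and $G_{l,z}[q'_z]\le C\ell_l(z)$. Write $\kappa_x=\kappa_{n(x),x}$. Then the kernels*

$$R_1(x,z)=\int|q_x(y)q'_z(y)|\,\psi_l(y-z)\,|\kappa_x(y)-\kappa_x(z)|\,d\mu(y),$$

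$$R_2(x,z)=(r_l/r_j)^{\gamma/2}\,\psi_j(x-z)\,(\ell_j(x)\ell_l(z))^{1/2}$$

*define operators on $L_2(\mu)$ of norm at most $C(r_l/r_j)^{\eta/2}$. Also,*

$$r_l^\gamma\,\kappa_x(z)\,|q_x^\top q'_z|\le CR_2(x,z).\tag{5.3}$$

PROOF. Put $\vartheta=\min(1,|y-z|/r_j)^\eta$ and $\bar\psi=\psi_j(x-y)+\psi_j(x-z)$. By (5.2) with $\gamma'=\gamma-\eta$,

$$\int\psi_l(y-z)\,\vartheta\,\ell_l(z)\,d\mu(z)\le C(r_l/r_j)^\eta.$$

Where $|z-y|\le(r_j+|x-y|)/2$, we have $\psi_j(x-z)\le C\psi_j(x-y)$. Elsewhere $\psi_l(y-z)\le C(r_l/r_j)^\gamma\psi_j(x-y)$, and we use $\int\psi_j(x-z)\ell_l(z)d\mu(z)\le C(r_j/r_l)^d$. Consequently

$$\int\psi_l(y-z)\,\bar\psi\,\vartheta\,\ell_l(z)\,d\mu(z)\le C(r_l/r_j)^\eta\,\psi_j(x-y).\tag{5.4}$$

By (5.1) and the Cauchy–Schwarz inequality, $\big(\iint|f(x)f'(z)|R_1\,d\mu^2\big)^2$ is at most a constant times

$$\iiint f(x)^2\frac{q_x(y)^2}{\ell_j(x)}\ell_l(z)\,\vartheta\,\psi_l(y-z)\bar\psi\,d\mu^3\ \cdot\ \iiint f'(z)^2\frac{q'_z(y)^2}{\ell_l(z)}\ell_j(x)\,\psi_l(y-z)\bar\psi\,d\mu^3.$$

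In the first factor integrate in $z$ by (5.4), and then in $y$. This gives $C(r_l/r_j)^\eta\|f\|_2^2$. In the second integrate in $x$ by (5.2), and then in $y$. This gives $C\|f'\|_2^2$.

The corresponding square for $R_2$ is at most

$$(r_l/r_j)^\gamma\iint f(x)^2\psi_j(x-z)\ell_l(z)\,d\mu^2\iint f'(z)^2\psi_j(x-z)\ell_j(x)\,d\mu^2\le C(r_l/r_j)^{\gamma-d}\|f\|_2^2\|f'\|_2^2.$$

Finally, (5.3) follows from $|q_x|^2\le Cr_j^{-\gamma}\ell_j(x)$ and the analogous bound for $q'_z$. □

For $f\in L_2(\mu)$, define the population ridge fit

$$P_{n,x}f=A_{n,x}^{-1}\int f\phi\,\kappa_{n,x}\,d\mu.$$

Part (a) of the next lemma is a square function estimate for its penalty. It will let us exchange the fixed ridge for the accidental one, even at $\rho=2$.

Part (b) is a kernel analogue of the dyadic matrix-weighted maximal inequality of Petermichl *et al.* (2019), which rests on Culiuc and Treil (2019). The idea of perturbing the matrix by a parameter and extrapolating to zero comes from the latter paper, where it is credited to Nazarov. We combine it with the classical $TT^*$ method.

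**LEMMA 3.** *For $f\in L_2(\mu)$:*

(a) $\displaystyle\sum_j\int r_j^\gamma\ell_j(x)\max_{n\in I_j}|P_{n,x}f|^2\,d\mu(x)\le C\|f\|_2^2$.

(b) $\displaystyle\int\sup_n|(P_{n,x}f)(x)|^2\,d\mu(x)\le C\|f\|_2^2$, *and $(P_{n,x}f)(x)\to f(x)$ almost everywhere.*

PROOF. Any $q_x$ as in Lemma 2 satisfies

$$\Big(\int|q_xf|\kappa_x\,d\mu\Big)^2\le C\ell_j(x)\int f(y)^2\psi_j(y-x)\,d\mu(y).\tag{5.5}$$

By (5.2), operators of this form at a single scale $j$ are uniformly bounded on $L_2(\mu)$.

(a) Fix a unit vector $e$. At each scale $j$ let $n(x)\in I_j$ attain the maximum, and put

$$q_x=(r_j^\gamma\ell_j(x))^{1/2}A_{n(x),x}^{-1}e,\qquad D_jf(x)=\int q_xf\kappa_x\,d\mu.$$

Then $D_jf(x)=(r_j^\gamma\ell_j(x))^{1/2}e^\top P_{n(x),x}f$. Since $A_{n(x),x}\ge cr_j^\gamma I$, we have $G_{j,x}[q_x]\le C\ell_j(x)$.

Let $j<l$, and use primes for the objects at scale $l$. The kernel of $D_jD_l^*$ is

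$$\int q_xq'_z\kappa_x\kappa'_z\,d\mu=\kappa_x(z)\,q_x^\top A_{n'(z),z}\,q'_z+O(R_1+R_2).$$

Here we replaced $\kappa_x(y)$ by $\kappa_x(z)$ and used (5.3) for the ridge term. The main term equals $\kappa_x(z)(r_l^\gamma\ell_l(z))^{1/2}q_x^\top e$, which is also $O(R_2)$.

Hence $\|D_jD_l^*\|\le C2^{-c|j-l|}$ for all $j,l$. The operator matrix $(D_jD_l^*)$ is therefore bounded, so $\sum_j\|D_jf\|_2^2\le C\|f\|_2^2$. Now sum over an orthonormal basis of vectors $e$.

(b) It suffices to bound $(P_{n(x),x}f)(x)$ uniformly over measurable functions $n(x)$ with finitely many values. Put $E_j=\{x:n(x)\in I_j\}$ and $F_j=\bigcup_{l\ge j}E_l$. For $x\in E_j$ and $0\le s\le2$ define

$$A_x^s=A_{n(x),x}+s\int_{F_j}\phi\phi^\top\kappa_x\,d\mu,\qquad q_x=(A_x^s)^{-1}\phi(x),$$

$$V_sf(x)=\int q_xf\kappa_x\,d\mu,\qquad U_sf(x)=\int_{F_j}q_xf\kappa_x\,d\mu.$$

We have $G_{j,x}[q_x]\le C\ell_j(x)$. Both operators have finite norm by (5.5). The one to be estimated is $V_0$.

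For $x\in E_j$ and $z\in E_l$ with $j<l$, the kernel of $V_sV_s^*+sU_sU_s^*$ is

$$\int q_xq_z\kappa_x\kappa_z(1+s1_{F_l})\,d\mu=\kappa_x(z)\,q_x^\top A_z^sq_z+O(R_1+R_2).$$

The main term is $\kappa_x(z)q_x(z)$, which is exactly the kernel of $U_s+U_s^*$ at $(x,z)$. Consider the self-adjoint operator $V_sV_s^*+sU_sU_s^*-U_s-U_s^*$. Its $(j,l)$ block has norm at most $C2^{-c|j-l|}$, by Lemma 2 for $j\ne l$ and by (5.5) for $j=l$. Hence

$$\max\{\|V_s\|^2,\ s\|U_s\|^2\}\le2\|U_s\|+C,$$

and so $\|V_s\|\le C$ for $1\le s\le2$.

Simultaneous diagonalization of the two matrices in $A_x^s$ gives $V_sf(x)=\sum_{i=1}^Dc_i/(1+sb_i)$ with $0\le b_i\le1$. Thus $V_sf(x)\prod_i(1+sb_i)$ is a polynomial in $s$ of degree less than $D$. Lagrange interpolation yields

$$|V_0f(x)|\le C\sum_{i=1}^D|V_{1+i/D}f(x)|,$$

which proves the maximal inequality.

If $f$ is Lipschitz and $n\in I_j$, the normal equations for $P_{n,x}f-f(x)\mathbf 1$ give

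$$|(P_{n,x}f)(x)-f(x)|^2\le C\ell_j(x)\Big(r_j^\gamma+\int|y-x|^\eta\psi_j(y-x)\,d\mu(y)\Big).$$

By Lemma 1 the right side has integral at most $Cr_j^\eta$, which is summable in $j$. So convergence holds almost everywhere for Lipschitz $f$. Density and the maximal inequality extend it to $L_2(\mu)$. □

**LEMMA 4.** *For $t\in I_j$, let $V_t$ be a function of $(X_t,Y_t)$ with values in a Euclidean space of fixed dimension, and suppose $E|V_t|^2\le2^{-j}b_j^2$. Put*

$$\zeta_j=\max_{n\in I_j}\Big|\sum_{t\in I_j,\ t\le n}(V_t-EV_t)\Big|.$$

*Under independence, $E\zeta_j^2\le4b_j^2$. If $\alpha(k)=O(k^{-a})$ with $a>1$, then $\zeta_j^2=O(2^{\lambda j}b_j^2)$ almost surely for every $\lambda>1/(a+1)$.*

PROOF. The first claim is Doob's inequality. For the second, normalize $b_j=1$, and put $N=2^j$ and $s=N^{-1/(2a+2)}$.

The parts $V_t1\{|V_t|>s\}$ contribute at most $2/s$ to $E\zeta_j$. The coordinates of the remaining parts have covariances at lag $k$ bounded by $C\min(N^{-1},s^2k^{-a})$. Their sum over $k\ge0$ is at most $CN^{-1}(Ns^2)^{1/a}=CN^{-1}s^{-2}$. So a centered sum over $r$ consecutive indices has second moment at most $CrN^{-1}s^{-2}$.

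The Rademacher–Menshov decomposition into dyadic intervals now gives $E\zeta_j\le C(j+1)/s$. Markov's inequality and the Borel–Cantelli lemma finish the proof. □

### 5.2 Proof of Theorem 1

In case (i) put $\lambda=0$. In case (ii) choose $\lambda$ with $1/(a+1)<\lambda<\min\{\nu(2-\rho),1-\nu d\}$. Fix $\tau\in(\lambda,1-\nu d)$.

By Lemma 1, $\sum_j2^{(\tau-1)j}\ell_j$ is integrable. It therefore suffices to work, for an arbitrary constant $C_*$, on

$$\Gamma=\{x\in B:\ 2^{-j}\ell_j(x)\le C_*2^{-\tau j}\ \text{for all }j\}.$$

For $x\in\Gamma$ write

$$H_n=ES_n+I=W_nA_{n,x},\qquad \Delta_n=S_n-ES_n,\qquad P_n=P_{n,x}m=H_n^{-1}ET_n.$$

Put $|v|_j^2=v^\top H_{2^j}^{-1}v$. These norms decrease in $j$. Also $H_n\asymp H_{2^j}$ on $I_j$, and

$$|\phi(x)|_j^2\asymp r_j^\gamma\ell_j(x)\le C_*r_j^\rho2^{-\tau j}\to0.\tag{5.6}$$

Taking traces, and using $k_t(y)\le Cr_j^{-\rho}\psi_j(y-x)$ for $t\in I_j$, we get

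$$E\big[k_t(X_t)|\phi(X_t)|_j^2\big]\le C2^{-j}\quad(t\in I_j),\qquad\sum_{t\le2^j}E\big[k_t(X_t)|\phi(X_t)|_j^2\big]\le D.\tag{5.7}$$

Since $K$ has compact support,

$$k_t(y)\,|\phi(y)-\phi(x)|^2\le Ch_t^{2-\rho}.\tag{5.8}$$

Almost sure statements below hold for almost every $x\in\Gamma$.

*Step 1. The responses.* We show that

$$\max_{n\in I_l}|\phi(x)|_l\,|T_n-ET_n|_l\to0\quad\text{almost surely}.\tag{5.9}$$

Let $t\in I_j$ and $k_t(y)>0$. If $x'\in\Gamma$ and $|y-x'|\le|y-x|$, then $G_{j,x'}\asymp G_{j,x}$. Since $H_{2^j}\ge I$, it follows that $|\phi(y)|_j^2\le Cr_j^\gamma\ell_j(x')+C|y-x'|^2$. Taking the infimum over $x'$ gives $k_t(y)|\phi(y)|_j^2\le C\chi_j(y)$, where

$$\chi_j(y)=2^{-\tau j}+r_j^{-\rho}\,\mathrm{dist}(y,\Gamma)^2\,1\{\mathrm{dist}(y,\Gamma)\le Cr_j\}.$$

In both cases $2^{\lambda j}r_j^{-\rho}\le r_j^{-2}$. Summing geometric series,

$$\sup_y\sum_j2^{\lambda j}\chi_j(y)<\infty.\tag{5.10}$$

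Apply Lemma 4 to $V_t=k_t(X_t)Y_t\phi(X_t)$ in the norm $|\cdot|_j$. With $m_2(y)=E(Y_1^2\mid X_1=y)$, we may take

$$b_j^2=Cr_j^{-\gamma}\int\psi_j(y-x)\chi_j(y)m_2(y)\,d\mu(y).$$

For $j\le l$, (5.2) gives

$$\int_\Gamma|\phi(x)|_l^2\,b_j^2\,d\mu(x)\le C(r_l/r_j)^{\gamma-d}\int\chi_jm_2\,d\mu.$$

By (5.10) and $\eta<\gamma-d$, the double series $\sum_{j\le l}(r_j/r_l)^\eta|\phi(x)|_l^2\,2^{\lambda j}b_j^2$ is integrable on $\Gamma$. Lemma 4 then gives, in either case,

$$\sum_l\sum_{j\le l}(r_j/r_l)^\eta|\phi(x)|_l^2\,\zeta_j^2<\infty\quad\text{almost surely}.$$

For $n\in I_l$ we have $|T_n-ET_n|_l^2\le(\sum_{j\le l}\zeta_j)^2\le C\sum_{j\le l}(r_j/r_l)^\eta\zeta_j^2$. This proves (5.9). Taking $Y_t\equiv1$ gives also

$$\max_{n\in I_l}|\phi(x)|_l\,|\Delta_n\mathbf 1|_l\to0\quad\text{almost surely}.\tag{5.11}$$

*Step 2. The slopes.* Let $\xi_l$ be the least number such that

$$|\Delta_n(P-P(x)\mathbf 1)|_l\le\xi_l|P|\qquad\text{for all }P\text{ and }n\in I_l.$$

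The linear map on the left is a centered sum of the matrices $k_t(X_t)\phi(X_t)(\phi(X_t)-\phi(x))^\top$.

In case (i), Doob's inequality, (5.7) and (5.8) give $E\xi_l^2\le C$. In case (ii), apply Lemma 4 to these matrices multiplied on the left by $H_{2^j}^{-1/2}$, with $b_j^2=Cr_j^{2-\rho}$. It gives $\sup_l\xi_l\le\sum_j\zeta_j<\infty$ almost surely.

The fits $P_n$ are not random. So in both cases Lemma 3(a) and (5.6) imply

$$\sum_l(1+\xi_l)^2\,|\phi(x)|_l^2\max_{n\in I_l}|P_n|^2<\infty\quad\text{almost surely}.\tag{5.12}$$

*Step 3. The design matrix.* We show that almost surely, for some random constant $C$,

$$H_n\le C(S_n+I)\qquad\text{for all }n.\tag{5.13}$$

In case (ii), split $P=P(x)\mathbf 1+(P-P(x)\mathbf 1)$. By (5.11) and Step 2,

$$|\Delta_n[P]|\le o(1)H_n[P]+C\sup_l\xi_l\;|P|\,H_n[P]^{1/2}.$$

Since $S_n+I=H_n+\Delta_n$, this gives (5.13).

In case (i), put $v_t=k_t(X_t)^{1/2}\phi(X_t)$ and $u_t=v_t^\top H_t^{-1}v_t$. In one factor of $u_t$ write $\phi(X_t)=\phi(x)+(\phi(X_t)-\phi(x))$. Then (5.6) and (5.8) give

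$$u_t\le Ct^{-\tau/2}u_t^{1/2}+C|H_t^{-1}v_t|.$$

By (5.7), $Eu_t\le C/t$. By convexity of $H\mapsto\mathrm{tr}\,H^{-1}$,

$$E|H_t^{-1}v_t|^2=\mathrm{tr}\big(H_t^{-2}(H_t-H_{t-1})\big)\le\mathrm{tr}\,H_{t-1}^{-1}-\mathrm{tr}\,H_t^{-1}.$$

Therefore $\sum_tEu_t^2<\infty$.

For $n\ge n_0$ put $M_n=H_n^{-1/2}(\Delta_n-\Delta_{n_0})H_n^{-1/2}$. Then $M_n=C_nM_{n-1}C_n^\top+N_n$, where $C_n=H_n^{-1/2}H_{n-1}^{1/2}$ is a contraction. The term $N_n$ is centered, independent of the past, and satisfies $E|N_n|^2\le Eu_n^2$. Hence $|M_n|^2+\sum_{t>n}Eu_t^2$ is a nonnegative supermartingale, and

$$\Pr\Big(\sup_{n\ge n_0}|M_n|>\tfrac12\Big)\le4\sum_{t>n_0}Eu_t^2.$$

Outside this event, $S_n+I\ge H_n/2-|\Delta_{n_0}|I$ for $n\ge n_0$. Letting $n_0\to\infty$ proves (5.13).

*Step 4. The accidental ridge.* By (2.1), the null spaces of $S_n$ decrease. They are therefore constant from some random time $n'$ on. Let $\Pi$ be the orthogonal projector onto the final null space. For $n\ge n'$ we have $S_n+\Pi\ge S_{n'}+\Pi\ge cI$. Together with (5.13), this gives

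$$S_n+\Pi\ge cH_n\qquad(n\ge n')\tag{5.14}$$

for a random $c>0$.

If $P$ is in the final null space, (5.14) gives $P(x)^2\le C|\phi(x)|_l^2|P|^2$ for all large $l$. So $P(x)=0$ by (5.6), and all minimizers agree at $x$.

For $n\ge n'$ we have $(S_n+\Pi)\hat P_n=T_n$, and hence

$$(S_n+\Pi)(\hat P_n-P_n)=(T_n-ET_n)-\Delta_nP_n+(I-\Pi)P_n.$$

For $n\in I_l$, (5.14) yields

$$|\hat P_n(x)-P_n(x)|\le C|\phi(x)|_l\Big(|T_n-ET_n|_l+|P_n(x)|\,|\Delta_n\mathbf 1|_l+(1+\xi_l)|P_n|\Big).$$

Lemma 3(b) gives $P_n(x)\to m(x)$. The right side then tends to zero by (5.9), (5.11) and (5.12). □

### 5.3 Proof of Theorem 2

Call a stationary process *simple* if it takes finitely many values, has finite range of dependence, and its response is a function of its covariate. In case (a), all processes are also required to be independent sequences.

We first prove the following claim.

*Given a simple process $Z$ and $\varepsilon>0$, there is a process $Z'$, independent of $Z$, with $|Z'_t|\le\varepsilon$ and, in case (b), mixing coefficients at most $\varepsilon k^{-a}$, such that $Z+Z'$ is simple and has the following property. For every atom $x$ in a set of design probability at least $1-\varepsilon$, there is a time $n(x)>1/\varepsilon$ with*

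$$\Pr\big(S_{n(x)}\text{ is nonsingular and }\hat m_{n(x)}(x)>1/\varepsilon\big)>1-\varepsilon.\tag{5.15}$$

It is enough to obtain this with fixed multiples of $\varepsilon$.

*Step 1. Preparation.* Add to the covariate of $Z$ independent noise, uniform on a finite set on which no nonzero polynomial of degree at most $p$ vanishes identically. Choose $n_0$ so that, with probability above $1-\varepsilon$, every combination of an atom and a noise value occurs by time $n_0$.

Now shrink the noise set enough that, on this event, $S_{n_0}$ is nonsingular at every new atom. There are finitely many sample configurations. By continuity, $S_{n_0}\ge c_0I$ persists on this event under all sufficiently small further perturbations of the covariates and of $x$.

*Step 2. The layer.* Add an independent layer from Section 4. In case (a) take $M=1$. In case (b) take $M=\lceil n^\lambda\rceil$, where $\nu(2-\rho)<\lambda<1/(a+1)$.

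The parameters are chosen in the order $L,J,\theta,R,\omega,n$. The symbols $O$ and $o$ refer to $n\to\infty$ with the others fixed. In both cases

$$\Lambda_j\to\infty,\qquad\Lambda_j\sigma=O\big((n^{-\nu\rho}/M)^{1/2}\big)=o(n^{-\nu}).\tag{5.16}$$

The mixing coefficients of the layer vanish for $k\ge M$. Unless there is a mark in $(1-M,0]$, the layer at positive times coincides with a process independent of its values at nonpositive times. So its mixing coefficients are $O(M/n)$. In case (b), $M^{a+1}/n\to0$ gives the required bound.

*Step 3. A polynomial that nearly interpolates.* Fix an atom of the prepared process, and translate its covariate and response to zero. Consider the fit at its target $x_j$ at time $n_j$, and normalize the criterion as $\Psi=\Psi_{n_j}/W_{n_j}$.

By (5.16), the sources, the anchors of level $j$ and the pin $z_j$ lie within $2s_j$ of $x_j$ for large $n$. There is $c_1\in(0,1)$, not depending on the layer, such that the following hold with probability above $1-\varepsilon$, when $R$ and then $n$ are large.

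- Each source has total weight at least $c_1\varepsilon$ in $\Psi$, and each anchor of level $j$ has weight at least $c_1\varepsilon/(J(p+1))$. This is the law of large numbers.
- The pin $z_j$ has weight at least $c_1M/n_j$. Indeed, the number of marks $j$ in $(n_j/2,n_j]$ is asymptotically Poisson with mean $R^{1/2}/2$. If $M=1$, each is attached to our atom independently with a fixed probability. If $M\to\infty$, the runs are uninterrupted with probability tending to one, and the law of large numbers applies within a run.
- No pin $z_i$ with $i>j$ has occurred. This fails with probability at most $2JR^{-1/2}$.

Put $F(u)=(u_2+Lu_3/g_j)/\sigma$. The polynomial $\varepsilon F$ fits the sources, all the anchors and $z_j$ exactly. Apart from the later pins, three groups of points contribute to $E\Psi(\varepsilon F)$.

1. For the targets with $i\ge j$, we have $F(x_j)=L$ and $|F(x_i)|\le1/J$ if $i>j$. They contribute at most $C(L^2+1)/J$.
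2. The targets and pins with $i<j$ are at distance at least $\theta s_i/2$ from $x_j$ when $R$ is large. They receive weight only at times $t\le C(\theta)n_i$, and these times have total normalized weight at most $C(\theta)/R$. We have $F(x_i)^2\le C(L,J)$. The pin $z_i$ has probability at most $MR^{1/2}/n_i$, and $F(z_i)^2\le C(L,J)\Lambda_i^2$. This group contributes at most $C(L,J,\theta)R^{-1/2}$.
3. Points attached to other atoms receive weight only at a bounded number of times. They contribute at most $C(L,J)/(\sigma^2W_{n_j})\le C(L,J)/\omega$.

For large $J$, $R$ and $\omega$, Markov's inequality shows that, with probability at least $1-3\varepsilon$, all the preceding events hold and the minimizer $\hat P$ satisfies

$$\Psi(\hat P)\le\Psi(\varepsilon F)\le c_1\varepsilon^3/16.\tag{5.17}$$

*Step 4. Forced extrapolation.* Put $\pi(s)=\hat P(se_1)$. From (5.17) and the lower bounds on the weights,

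$$|\hat P(\pm\sigma e_2)\mp\varepsilon|\le\varepsilon/4,\qquad|\hat P(z_j)|\le\theta\Lambda_j.$$

Likewise $|\pi|\le C(J)$ at the $p+1$ anchors of level $j$. By interpolation, $|\pi(\theta s_j)|\le C(J)$ and $|\pi(\theta s_j)-\pi(0)|\le C(J)\theta$.

Since $S_{n_0}\ge c_0I$, (5.17) also gives $|\hat P|=O(W_{n_j}^{1/2})=O(1/\sigma)$. The terms of $\hat P$ of degree at least two that contain $u_2$ or $u_3$ are therefore $o(1)$ at the sources and at $x_j$, and $o(\Lambda_j)$ at $z_j$. Terms containing $u_4,\ldots,u_d$ vanish at these points.

Let $b_2/\sigma$ and $b_3/\sigma$ be the coefficients of $u_2$ and $u_3$ in $\hat P$. The sources give

$$|\pi(0)|\le\varepsilon/4+o(1),\qquad b_2\ge3\varepsilon/4-o(1),$$

and the pin gives $|g_jb_3-Lb_2|\le\theta+o(1)$. Hence

$$\hat P(x_j)=\pi(\theta s_j)+g_jb_3+o(1)\ge\tfrac34L\varepsilon-\tfrac14\varepsilon-C(J)\theta-o(1).$$

Choose $L$ at the outset so that $\frac34L\varepsilon-2$ exceeds $1/\varepsilon$ plus the largest absolute response of $Z$. After $J$, choose $\theta$ with $C(J)\theta\le1$. This gives (5.15) at every target. The targets have total probability $1-3\varepsilon-o(1)$, so the claim is proved.

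*Step 5. Iteration.* Start from the zero process and apply the claim successively with $\varepsilon_i\le2^{-i}$.

At stage $i$, (5.15) involves finitely many sample configurations, and the estimator is continuous in $x$ and the data wherever $S_n$ is nonsingular. We may thus take the later $\varepsilon$'s so small that their sum preserves the inequalities of stage $i$. We also require this sum to be below a quarter of the least distance between the design atoms of that stage.

The limit process is bounded and stationary. On the support of $\mu$, each point determines its atom of stage $i$ in a locally constant way. So $Y_t=m(X_t)$, where $m$ is a uniform limit of continuous functions on the support and extends continuously to $R^d$.

In case (a) the observations are independent. In case (b), mixing coefficients are subadditive over countably many independent processes (Bradley (2005), Section 5), so $\alpha(k)\le k^{-a}$.

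By the Borel–Cantelli lemma, for almost every $x$ its atom of stage $i$ satisfies (5.15) for all large $i$, at a time $n_i(x)$. A second application shows that almost surely $\hat m_{n_i(x)}(x)>1/\varepsilon_i$ for all large $i$. □

### 5.4 Proof of Theorem 3

We keep the notation of Subsection 5.2. For large $n$,

$$(S_n+\Pi)\big(\hat P_n-(I-\Pi)P\big)=Z_n,\qquad Z_n=\sum_{t\le n}k_t(X_t)(Y_t-P(X_t))\phi(X_t).$$

Since $(\Pi P)(x)=0$, (5.14) gives $|\hat m_n(x)-m(x)|^2\le Cr_l^\gamma\ell_l(x)|Z_n|_l^2$ for $n\in I_l$.

Lemma 1 and summation over $l$ show that, almost everywhere and for all rational $b\in[0,\gamma-d)$,

$$\ell_l(x)\Big(r_l^\gamma+\int|y-x|^{b}\psi_l(y-x)\,d\mu(y)\Big)=O(l^2r_l^{b}).\tag{5.18}$$

By the Cauchy–Schwarz inequality,

$$r_l^\gamma|EZ_n|_l^2\le C\int(m-P)^2\psi_l(y-x)\,d\mu(y)\le C\Big(r_l^\gamma+\int|y-x|^{2\beta}\psi_l(y-x)\,d\mu(y)\Big).$$

Taking $b<2\beta$ close to $2\beta$ in (5.18) gives the bias term.

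For $Z_n-EZ_n$, (5.7) allows $b_j^2=Cr_j^{-\rho}$ in Lemma 4. Hence, almost surely,

$$r_l^\gamma|Z_n-EZ_n|_l^2=O\big(2^{(\lambda_0+\varepsilon-1)l}\big).$$

Finally, (5.18) with $b=0$ gives $\ell_l(x)\,\mu\{y:|y-x|\le h_n\}=O(l^2)$. This yields the stochastic term. □

### 5.5 Proof of Theorem 4

We repeat the iteration of Subsection 5.3 with a different independent layer. Put $s=\delta n^{-\nu}$. The layer takes the outer values $\pm(s,b)$ with probability $w$ each, and the inner values $(\pm Ls/b,0)$ with probability $1/2-w$ each. Given $L$ and $1\le q<2$, choose $w$ small and $b$ large so that $wb^q$ is as small, and $wb^2$ as large, as needed.

Translate an atom of the previous stage to zero, and fit at either of its inner points at time $n$. With probability tending to one, the weights in $\Psi_n/W_n$ are of order $1$ at the inner points, of order $w$ at the outer points, and $o(1)$ elsewhere.

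Since $s^2W_n\to\infty$, the line $bu/s$ has normalized criterion at most $CL^2$. Therefore

$$|\hat P(\pm s)\mp b|\le CLw^{-1/2}\le b/2.$$

So the values of $\hat P$ at the two inner points differ by at least $L$. By the normal equation for the intercept and the Cauchy–Schwarz inequality, their weighted sum is at most $CLw^{1/2}$ in absolute value. For small $w$, both have absolute value at least $cL$. This gives (5.15) with $|\hat m_n|$ in place of $\hat m_n$.

At stage $i$ take $q=2-1/i$, and make the $L_q$ norm of the added response at most $2^{-i}$. Take the covariate perturbations as small as before. Also take $w$ so small that the added response vanishes at all times used by earlier stages, except with probability $2^{-i}$. The limit has all moments of order below two, and the Borel–Cantelli argument applies unchanged. □
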